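# A Short Proof of the Integrality Gap Bound for Capacitated Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abrams, Meyerson, Munagala and Plotkin showed that the natural linear program for metric facility location with hard non-uniform capacities has a constant integrality gap once the capacities are blown up by any constant factor greater than one. We give a shorter proof, which solves one transportation problem and makes one pass over the facilities. For a blowup of $1+\epsilon$ and splittable demands, it bounds the gap by $5+1/\epsilon$. This improves every point of their trade-off, and a standard example shows that the gap is at least $1+1/\epsilon$. Unit demands can be kept unsplit if the enlarged capacities are rounded up to integers. We also reprove their extension to lower bounds: for splittable unit demands, every open facility can be given a third of its lower bound, at a loss of a factor of two in the cost guarantee.

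## 1 Introduction

In capacitated facility location, we choose facilities to open in a metric space and ship demands to them, paying for the facilities and for the distance travelled. Each facility can be opened only once, and has its own limit on the demand it can serve. The natural linear relaxation has an unbounded integrality gap [15]. Abrams, Meyerson, Munagala and Plotkin [1] showed that any constant factor blowup in the capacities makes the gap constant. Their theorem is a subroutine in the LP-based algorithm of An, Singh and Svensson [2], and in recent work on network design [17]. The purpose of this paper is to give it a short proof.

**Our Results:** Fix a blowup $\lambda>1$ and write $\kappa=\lambda/(\lambda-1)$. As in [1], each point carries one unit of demand, and the rounding may split this unit among open facilities.

1. We round any fractional solution of cost $Z$ to a solution with service cost at most $4Z$ and facility cost at most $\kappa Z$, exceeding capacities by a factor of at most $\lambda$ (Theorem 2.6). The gap therefore lies between $\kappa$ and $4+\kappa$. To avoid splitting, it suffices to round the enlarged capacities up to integers.

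2. Suppose the facilities also have integer lower bounds, no larger than their capacities. With splitting allowed, we adapt any algorithm for the capacitated problem so that every open facility serves a third of its lower bound. The approximation ratio doubles, and there is no further blowup in capacities (Section 3).

The first result is the main theorem of [1], with better constants. Its proof uses nothing beyond linear programming duality and the integrality of flows.

**Previous Results:** The bounds stated in [1] are a gap of $9.76$ at blowup $5$, a gap of $8.8$ at blowup $5.28$, and a three-parameter trade-off. At blowup $2$, their result is used with a gap of $18$ (see [17]). We obtain $5.25$ at blowup $5$ and $6$ at blowup $2$, and we treat the full trade-off in Section 2.3. For lower bounds, [1] gives a fraction of $1/4$, which approaches $1/3$ when the capacities are much larger than the lower bounds.

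The proof in [1] filters distances and then works in phases on an auxiliary linear program. Each phase truncates capacities, reduces demands and discards the points that are nearly served, and the assignment is rescaled at the end. Kao [10], working with a stronger relaxation, refines this scheme so as to avoid filtering, but solves a new linear program in each phase. Grover et al. [6] obtain a gap of $O(1/\epsilon)$ at blowup $1+\epsilon$ when the capacities are uniform.

**Our Techniques:** We give each facility a fixed *radius*, which serves as its price per unit of demand. We solve the transportation problem with these prices and the enlarged capacities. Then, in order of radius, each facility absorbs demand from its neighbors. A facility that fills up is paid for by the prices of the demand it holds. The other open facilities have disjoint balls, and are paid for by the dual variables of the transportation problem. Radii and capacities are never updated, and no demand is discarded.

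Several ingredients come from earlier work. Absorbing neighbors in order of cost per unit is the greedy rule of [1]. The radii and balls are modeled on those of Mettu and Plaxton [13]. Per-unit prices for capacity, and paying for facilities with disjoint sets of dual variables, go back to Jain and Vazirani [9]. Weighting the facility costs to balance the analysis is due to Charikar and Guha [4], and also appears in [10]. Kao, Tu and Lee [11] compare the duals of an original and an enlarged instance for capacitated covering, much as we do in Lemma 2.2. Our contribution is the observation that one transportation problem supplies duals that pay for the whole greedy pass.

**Related Problems:** With no blowup, local search gives constant factor approximations [14, 3], as do stronger relaxations [2, 10]. These results do not bound the gap of the natural relaxation. Lower bounds without capacities were studied in [7, 12]. Friggstad, Rezapour and Salavatipour [5] round the relaxation with non-uniform lower bounds and uniform capacities.

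## 2 Facility Location with Non-uniform Capacities

The input consists of a set $J$ of demand points and a set $I$ of facilities in a metric $d$. Facility $i$ has cost $c_i\ge 0$ and capacity $U_i>0$. The *load* of a facility is the total demand assigned to it. The *service cost* of an assignment is the total distance travelled by the demand.

### 2.1 Linear Program Formulation

The natural relaxation has a variable $y_i$ for opening facility $i$, and a variable $f_{ij}$ for sending point $j$ to it.

$$\text{Minimize}\quad \sum_{i} c_i y_i+\sum_{i,j} f_{ij}\,d(i,j)$$

$$\begin{array}{rcll}
\sum_{i} f_{ij} &=& 1 & \forall j\in J\\
\sum_{j} f_{ij} &\le& U_i\,y_i & \forall i\in I\\
0\;\le\; f_{ij} &\le& y_i\;\le\;1 & \forall i\in I,\ j\in J
\end{array}$$

Fix a feasible solution $(f,y)$ of cost $Z$, and delete the facilities to which $f$ sends nothing. Every remaining facility has $y_i>0$. Define its radius and its ball by

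$$r_i=\frac{2c_iy_i+\sum_j f_{ij}\,d(i,j)}{\sum_j f_{ij}},\qquad B_i=\{j\in J: d(i,j)\le r_i\}.$$

We will solve the following transportation problem, which we call (T).

$$\text{Minimize}\quad \sum_{i,j} x_{ij}\,\bigl(d(i,j)+r_i\bigr)$$

$$\begin{array}{rcll}
\sum_{i} x_{ij} &=& 1 & \forall j\in J\\
\sum_{j} x_{ij} &\le& \lambda U_i & \forall i\in I\\
x_{ij} &\ge& 0 & \forall i\in I,\ j\in J
\end{array}$$

The assignment $f$ is feasible for (T), and by the definition of $r_i$ its value is

$$\sum_{i,j} f_{ij}\bigl(d(i,j)+r_i\bigr)=2\sum_i c_iy_i+2\sum_{i,j}f_{ij}\,d(i,j)\le 2Z. \tag{1}$$

Let $x$ be an optimal solution of (T), and let $A\le 2Z$ be its value. By duality and complementary slackness, there are numbers $p_i\ge0$ and $h_j\ge 0$ such that

$$h_j=\min_{i}\bigl(d(i,j)+r_i+p_i\bigr),\qquad A=\sum_j h_j-\lambda\sum_i U_ip_i, \tag{2}$$

and the minimum is attained by every $i$ with $x_{ij}>0$. Write $H=\sum_j h_j$.

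### 2.2 Rounding in One Pass

The rounding is given in Algorithm 1. We call a facility *full* if its load is $\lambda U_i$.

---
**Algorithm 1** The Rounding Scheme

1. Assign the demand according to $x$.
2. Go through the facilities in non-decreasing order of radius. If the current facility $i$ holds no demand, skip it. Otherwise:
   - (a) Open $i$.
   - (b) While $i$ is not full and some later facility $k$ with $B_k\cap B_i\neq\emptyset$ holds demand, move as much demand as possible from $k$ to $i$.

---

A facility receives demand only during its own turn, and loses demand only before its turn. So each unit of demand moves at most once, and all demand ends at open facilities. Moreover, every open facility has positive load under $x$.

The first lemma gives two ways to pay for a facility.

**Lemma 2.1.** *Every facility $i$ satisfies $2c_i\le U_ir_i$ and $2c_i\le\sum_{j\in B_i}\bigl(r_i-d(i,j)\bigr)$.*

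*Proof.* The definition of $r_i$ rearranges to
$$2c_i=\sum_j \frac{f_{ij}}{y_i}\bigl(r_i-d(i,j)\bigr).$$
The weights $f_{ij}/y_i$ sum to at most $U_i$, which gives the first bound. Each weight is at most $1$, so dropping the negative terms gives the second. □

The next two lemmas show that the duals $h_j$ are small in total, and yet large near every facility we open.

**Lemma 2.2.** *$H+A/\lambda\le 2\kappa Z$.*

*Proof.* The load of $i$ under $f$ is at most $U_i$. By (1) and (2),
$$H\le\sum_{i,j}f_{ij}\bigl(d(i,j)+r_i+p_i\bigr)\le 2Z+\sum_iU_ip_i=2Z+\frac{H-A}{\lambda}.$$
Thus $H/\kappa+A/\lambda\le 2Z$. Multiply by $\kappa$, and use $\kappa>1$. □

**Lemma 2.3.** *If $i$ is opened, then $r_i-d(i,j)\le h_j$ for every $j\in J$.*

*Proof.* Take a point $j'$ with $x_{ij'}>0$, and a facility $k$ that attains the minimum defining $h_j$. By (2) and the triangle inequality,
$$d(i,j')+r_i\le h_{j'}\le d(k,j')+r_k+p_k\le d(j',j)+h_j\le d(i,j')+d(i,j)+h_j.$$
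Cancel $d(i,j')$. □

We can now bound the two parts of the cost.

**Lemma 2.4.** *The service cost is at most $2A$.*

*Proof.* Suppose demand of $j$ moves from $k$ to $i$. The two balls meet and $r_i\le r_k$, so $d(i,k)\le 2r_k$. Hence this demand ends within distance $d(k,j)+2r_k$ of $j$, and the same is true of demand that stays at $k$. This is at most twice its cost per unit in (T). □

**Lemma 2.5.** *The facility cost is at most $\frac12(H+A/\lambda)$.*

*Proof.* A full facility $i$ holds $\lambda U_i$ units of demand, each of which $x$ assigned to a facility of radius at least $r_i$. By Lemma 2.1,
$$\sum_{i\text{ full}}2c_i\le\frac1\lambda\sum_{i\text{ full}}\lambda U_i\,r_i\le\frac1\lambda\sum_{k,j}x_{kj}\,r_k\le\frac A\lambda .$$

An open facility that is not full has emptied every later facility whose ball meets its own, so none of those is opened. The open facilities that are not full therefore have pairwise disjoint balls. By Lemmas 2.1 and 2.3, each of them satisfies $2c_i\le\sum_{j\in B_i}h_j$, and these sums add up to at most $H$. □

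**Theorem 2.6.** *Let $\lambda>1$. Given a fractional solution of cost $Z$, we can in polynomial time open a set of facilities and split the demands among them so that:*

- *the load of facility $i$ is at most $\lambda U_i$;*
- *the service cost is at most $4Z$;*
- *the facility cost is at most $\frac{\lambda}{\lambda-1}Z$.*

*The same cost bounds hold with each point sent to a single facility and loads at most $\lceil\lambda U_i\rceil$.*

*Proof.* Algorithm 1 solves (T) and makes at most $|I|^2$ moves, and no load ever exceeds $\lambda U_i$. The cost bounds follow from $A\le 2Z$ and Lemmas 2.2, 2.4 and 2.5. For the last claim, compute a minimum cost assignment to the open facilities with capacities $\lceil\lambda U_i\rceil$. This flow problem has an integral optimum, which costs no more than our split assignment. □

The argument also applies to general splittable demands $w_j>0$: weight every sum over $j$, and the dual constraint of point $j$, by $w_j$. As in [1], the assignment can then be made unsplit by the rounding of Shmoys and Tardos [16]. That rounding does not increase the cost, and raises each load by at most the largest demand.

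### 2.3 The Tradeoff Between Cost and Capacity

Theorem 2.6 bounds the gap by $4+\kappa$, which is $5+1/\epsilon$ for $\lambda=1+\epsilon$. At $\lambda=5$ this is $5.25$, which implies both numerical statements of [1].

The general statement in [1, Theorem 2.7] has parameters $\alpha,\gamma>1$ and $0<\beta<1$. It gives blowup and gap
$$\lambda=\frac{\alpha}{(1-\beta)(\alpha-1)},\qquad G=\frac1{1-\beta}\max\Bigl(2\alpha\gamma+\alpha,\ \frac{\gamma}{\beta(\gamma-1)}\Bigr).$$
For this $\lambda$ we have $1/\kappa=\beta+(1-\beta)/\alpha$, and so
$$\frac G\kappa=G\beta+\frac{G(1-\beta)}{\alpha}\ge\frac{\gamma}{\gamma-1}+2\gamma+1=4+\frac1{\gamma-1}+2(\gamma-1)>6.$$
Thus $G>6\kappa>4+\kappa$, and Theorem 2.6 is stronger for every choice of the parameters.

The standard two-facility example shows that little room is left.

**Theorem 2.7.** *For every $\lambda>1$, the worst-case integrality gap with blowup $\lambda$ and splittable demands lies between $\kappa$ and $4+\kappa$.*

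*Proof.* Only the lower bound remains. At a single location, place $n=\lceil\lambda U\rceil+1$ points, a free facility of capacity $U$, and a facility of cost $1$ and capacity $n$. Every solution with blowup $\lambda$ opens the second facility. The relaxation can send $U/n$ of each point to the first facility, and open the second to the extent $1-U/n$. This tends to $1/\kappa$ as $U$ grows. □

For $\lambda<2$, the ceiling in Theorem 2.6 cannot be removed. At a single location, place $n+1$ points, $n$ free facilities of capacity $1$, and a facility of cost $1$ and capacity $n+1$. The relaxation pays at most $1/(n+1)$, while an unsplit solution with loads at most $\lambda U_i$ pays $1$.

## 3 Adding Lower Bounds

This section is independent of the rounding above, and demands remain splittable. Each facility now has an integer lower bound $L_i\le\min(U_i,|J|)$. Let $T_i$ be a set of $L_i$ points nearest to $i$, and let $S_i=\sum_{j\in T_i}d(i,j)$.

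Following [7, 12, 1], we first solve the capacitated problem with facility costs $c_i+S_i$, and then spend the surcharges $S_i$ on meeting the lower bounds. As in [1], a facility that is short of demand either takes some from its neighbors or closes. We order these moves so that a single invariant bounds their cost.

### 3.1 Algorithm

We start from a set of open facilities and an assignment with loads at most $V_i$, for some $V_i\ge L_i$. In this section, $x$ denotes the current assignment. Call an open facility *light* if its load is below $L_i/3$, and *heavy* if its load is above $L_i/3$.

---
**Algorithm 2** Meeting a Third of the Lower Bounds

1. Compute a minimum cost assignment to the open facilities, with capacities $V_i$.
2. While some facility is light:
   - **Pull.** Suppose a heavy facility $k$ serves part of a point $j$ that lies in $T_i$ for some light $i$. Among these light facilities, choose $i$ nearest to $j$. Move demand of $j$ from $k$ to $i$ until $x_{kj}=0$, or $k$ is no longer heavy, or $i$ is no longer light.
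   - **Close.** If no pull is possible, close any light facility. Reassign its demand at minimum cost to the spare capacity of the other open facilities, leaving all other demand in place.

---

### 3.2 Analysis

No step makes a facility light, and no demand leaves a light facility until it is closed. We prove one invariant, and use it to show that closing is feasible and cheap.

**Lemma 3.1.** *After every step, if $i$ is light, $j\in T_i$ and $x_{kj}>0$, then $d(k,j)\le d(i,j)$.*

*Proof.* The set of light facilities only shrinks, so we need only check newly placed demand. For a pull, the claim follows from the choice of the nearest light facility. Step 1 and the closing step place demand at minimum cost. Any facility that is light afterwards still has spare capacity, so it cannot be a strictly closer destination for that demand. □

**Lemma 3.2.** *If no pull is possible, any light facility $i$ can be closed, and the service cost rises by at most $\sum_{j\in T_i}(1-x_{ij})\,d(i,j)$.*

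*Proof.* Let $\ell<L_i/3$ be the load of $i$. For $k\ne i$, put $m_k=\sum_{j\in T_i}x_{kj}$. Then $\sum_{k\ne i}m_k\ge L_i-\ell>2\ell$, so we can distribute the load of $i$ by sending at most $m_k/2$ to each $k$.

Since no pull is possible, a facility with $m_k>0$ is not heavy. Its load is therefore at most $L_k/3$ before the move, and at most $L_k/2\le V_k$ after it.

By Lemma 3.1, $d(i,k)\le 2d(i,j)$ whenever $j\in T_i$ and $x_{kj}>0$. So this reassignment raises the cost by at most
$$\sum_{k\ne i}\frac{m_k}2\,d(i,k)\le\sum_{j\in T_i}\sum_{k\neq i}x_{kj}\,d(i,j)=\sum_{j\in T_i}(1-x_{ij})\,d(i,j).$$
The minimum cost reassignment does at least as well. □

**Theorem 3.3.** *Algorithm 2 runs in polynomial time and opens no new facility. It ends with the load of every open facility in $[L_i/3,\,V_i]$. The service cost rises by at most the sum of $S_i$ over the facilities that were open at the start.*

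*Proof.* There are at most $|I|$ closings. Each pull either brings a light or heavy facility to load exactly $L_i/3$, or sets some $x_{kj}$ to zero at a heavy facility. Later pulls undo neither event, so there are at most $|I|(|J|+1)$ consecutive pulls. Every step respects the capacities, and no facility is light at the end.

Step 1 does not increase the cost. Charge each pull to the facility receiving the demand, and each closing to the facility closed. Fix a facility $i$ that is light after Step 1. Consider $x$ just after $i$ reaches load at least $L_i/3$, or just before it is closed, whichever happens. No demand has left $i$, so its pulls have cost at most $\sum_{j\in T_i}x_{ij}\,d(i,j)$. By Lemma 3.2, closing it adds at most $\sum_{j\in T_i}(1-x_{ij})\,d(i,j)$. The total is at most $S_i$. □

To apply the theorem, add the constraints $\sum_jf_{ij}\ge L_iy_i$ to the relaxation. Together with $f_{ij}\le y_i$, they imply $y_iS_i\le\sum_jf_{ij}\,d(i,j)$. So the surcharges at most double the cost of any feasible solution, whether fractional or integral. By Theorem 3.3, a $\rho$-approximation for the capacitated problem therefore gives a $2\rho$-approximation that meets a third of each lower bound, with the same blowup.

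In particular, we can round a fractional solution of cost $Z$ to a solution of cost at most $2(4+\kappa)Z$, with loads in $[L_i/3,\lambda U_i]$. By the integrality of flows, there is also an unsplit assignment of no greater cost, with loads between $\lfloor L_i/3\rfloor$ and $\lceil\lambda U_i\rceil$.

## 4 Conclusions

With blowup $1+\epsilon$ and splittable demands, the integrality gap of the natural relaxation is now determined up to an additive $4$. Our bound on the facility cost matches the example in Theorem 2.7, so the remaining difference comes from the service cost. It would be interesting to find the exact gap.
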